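# A Short Proof of Top-$k$ Recovery in Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Shen and Kolaczyk (2026) gives two degree-separation conditions under which the $k$ nodes of largest degree can be read off a network whose edges have been randomly added and deleted. We give a short, self-contained proof of this guarantee from one elementary tail inequality and three union bounds. The printed statement needs a correction. It asks only that a noise variance $\sigma^2$ diverge, and in that generality it is false; its proof implicitly uses $\sigma^2\gg\log^3 n$. We obtain the original conclusion from the original separation conditions whenever $\sigma^2\gtrsim\log^3 n$ and, for fixed $k$, whenever $\sigma^2\gg\log^2 n$. If $\frac13\log n$ is added to one of the conditions, no variance assumption is needed. Neither the order $\log^2 n$ nor the constant $\frac13$ can be improved.

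**Keywords:** Bernoulli sums; degree centrality; exact recovery; exponential tilting; noisy networks

## 1 Introduction

Ranking nodes by degree is a common way to decide which of them matter most. When edges are recorded with error, the observed ranking can differ from the true one (Borgatti et al., 2006). Shen and Kolaczyk (2026) studied this problem under the independent edge-flip model of Chang et al. (2022). Their Theorem 1 asserts that the top-$k$ set is recovered with probability at least $1-2\delta-o(1)$ when the $k$th degree is well separated from both its nearest competitors (the boundary) and the remaining nodes (the bulk).

The difficulty lies in the bulk. For $m$ bulk nodes, the theorem allows fluctuations of slightly fewer than $\sqrt{2\log m}$ standard deviations. At that level, Bernstein's inequality with a union bound loses a factor of order $\sqrt{\log m}$. Shen and Kolaczyk use an extreme-value lemma adapted from Bollobás (1981). Its proof involves the variance of exceedance counts, local limit theorems for sums of two binomials, and a moderate deviation theorem from Petrov (1975). Some of this is needed only for their lower bounds, but the moderate deviation theorem remains when the rest is removed.

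The lost factor is the "missing factor" of Talagrand (1995). It is usually recovered by the exponential change of measure of Cramér (1938), followed by a Berry–Esseen estimate (Feller, 1943; Fan et al., 2012). We keep the change of measure and drop the normal approximation. It is enough to know that a Bernoulli sum with standard deviation $\sigma$ has no atom larger than $1/\sigma$. Bounds of this type are classical, and Baillon et al. (2016) found the best constant. Our covariance proof of the bound is a discrete form of the concentration argument in Stein's method (Chen et al., 2011).

### A Motivating Example

The following example shows that the printed theorem cannot be proved without a change. It rests on the known fact that extreme degrees of sparse random graphs follow Poisson rather than Gaussian tails (see, e.g., Benaych-Georges et al., 2019).

Take $k=1$. Let the true network consist of a star with $D=\lceil(\log n)^{4/5}\rceil$ leaves, together with isolated nodes. Delete no edges, and add each absent edge with probability $v/n$, where $v=\sqrt{\log n}$. Every noisy degree has variance $(1+o(1))v\to\infty$. The separation conditions, recalled in Section 2.1 and used with $i^*=3$, ask for a gap of order $\sqrt{v\log n}=(\log n)^{3/4}$. The actual gap is $D-1$, so all the printed hypotheses hold.

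Put $h=\lceil(\log n)^{9/10}\rceil$. The hub's noisy degree has mean at most $D+v=o(h)$, so it is below $h$ with probability $1-o(1)$. Now take $N=\lfloor n/2\rfloor$ isolated nodes, and count the spurious edges from each of them to a fixed set of $N$ other nodes. These counts are independent. For large $n$, each equals $h$ with probability
$$
\binom Nh\Big(\frac vn\Big)^h\Big(1-\frac vn\Big)^{N-h}\ \ge\ \Big(\frac v{3h}\Big)^he^{-v}=n^{-o(1)}.
$$
Hence, with probability $1-o(1)$, one of these nodes overtakes the hub. The probability of recovery tends to zero.

**Contributions.**

- **A short proof.** We prove the recovery guarantee, with its original constants and correction terms, on a range containing the whole range in which the original argument applies. The proof uses no limit theorem and quotes no concentration inequality.
- **A version for all noise levels.** An extra term $\frac13\log n$ in the bulk condition removes every assumption on the variance.
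- **Optimality of the correction.** The constant $\frac13$ is best possible, as is the order of our variance condition for fixed $k$.

Section 2 states the results and Section 3 discusses their scope. The proofs are in the Appendix.

## 2 Theoretical Results for Degree Centrality

Let $\mathbf A$ be the adjacency matrix of a simple graph on $\{1,\dots,n\}$, labelled so that the degrees satisfy $d_1\ge\dots\ge d_n$. We observe a symmetric $0$–$1$ matrix $\mathbf Y$ whose entries above the diagonal are independent, with
$$
\mathbb P(Y_{ij}=1)=\begin{cases}\alpha_n,&A_{ij}=0,\\ 1-\beta_n,&A_{ij}=1.\end{cases}
$$
The matrix $\mathbf A$ is held fixed in all probabilities, and we assume $\gamma:=1-\alpha_n-\beta_n>0$. The noisy degree $\tilde d_i=\sum_{j\ne i}Y_{ij}$ has mean and variance
$$
\mu_i=(n-1)\alpha_n+\gamma d_i,\qquad
\sigma_i^2=(n-1-d_i)\alpha_n(1-\alpha_n)+d_i\beta_n(1-\beta_n).
$$
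In particular,
$$
\mu_i-\mu_j=\gamma(d_i-d_j),\qquad \sigma_i^2-\sigma_j^2=(\beta_n-\alpha_n)(\mu_i-\mu_j).\tag{1}
$$
The target is $S_k=\{1,\dots,k\}$. The estimator $\widetilde S_k$ consists of $k$ nodes of largest noisy degree, with ties resolved in any way.

### 2.1 Exact recovery

Fix $\delta\in(0,1)$. For an index $i^*$ with $k<i^*<n$, put $m=n-i^*+1$ and
$$
L_k=\log\frac k\delta,\qquad L_{\rm bdry}=\log\frac{k(i^*-k)}\delta,\qquad
\bar\sigma^2=\max_{i\le k<j<i^*}(\sigma_i^2+\sigma_j^2).
$$
The two correction terms are
$$
\epsilon_1(m)=\frac{\log\log m}{2\sqrt{2\log m}},\qquad \epsilon_2(n)=\frac{C(n)}{\sqrt{\log n}},
$$
where $C(n)\to\infty$ is any sequence with $\epsilon_2(n)\to0$. We exclude $i^*=n$ only because $\epsilon_1(1)$ is undefined. The conditions of Shen and Kolaczyk are as follows.

**(i) Bulk separation.**
$$
\gamma(d_k-d_{i^*})\ \ge\ \big(\sqrt{2\log m}-\epsilon_1(m)+\epsilon_2(n)\big)\sigma_{i^*}+\sqrt{2L_k}\,\sigma_k+\tfrac23L_k .
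$$

**(ii) Boundary separation.**
$$
\gamma(d_k-d_{k+1})\ \ge\ \sqrt{2L_{\rm bdry}}\,\bar\sigma+\tfrac23L_{\rm bdry}.
$$

When $i^*=k+1$ there are no boundary nodes, and we regard (ii) as void. We say that (i) holds *with margin $r$* if its left side exceeds its right side by at least $r$.

**Theorem 1 (Top-$k$ recovery).** *Let $k=o(n)$, and suppose that (i) and (ii) hold. Assume one of the following:*

- *(a) condition (i) holds with margin $\frac13\log n$;*
- *(b) $\log^3n=O(\sigma_{i^*}^2)$;*
- *(c) $L_k\log^2n=o(\sigma_{i^*}^2)$.*

*Then*
$$
\mathbb P(\widetilde S_k=S_k)\ge1-2\delta-o(1).
$$
*If $i^*=k+1$, the bound improves to $1-\delta-o(1)$.*

**Remark 1.**

1. **Relation to the printed statement.** Theorem 1 of Shen and Kolaczyk assumes $\sigma_{i^*}\to\infty$ in place of (a)–(c). It also assumes that $\gamma$ is bounded away from zero, which we do not need. Their one-gap result, Proposition 2, corresponds to $i^*=k+1$.

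2. **Range of the original argument.** The proof of their Lemma 23 ("Extreme-value envelope for the tail") is restricted to thresholds $\mu+x\sigma$ with $x=o(\sigma^{1/3})$. It then takes $x\sim\sqrt{2\log n}$, which requires $\log^3n=o(\sigma^2)$. Case (b) therefore covers everything that argument establishes.

3. **A finite-sample form.** Let $x>0$, keep (ii), and replace (i) by
$$
\gamma(d_k-d_{i^*})\ge x\sigma_{i^*}+\tfrac16x^2+\tfrac32+\sqrt{2L_k}\,\sigma_k+\tfrac13L_k .
$$
With the threshold $T=\mu_{i^*}+x\sigma_{i^*}+\frac16x^2+\frac32$, the three union bounds in Appendix A.1 give $\mathbb P(\widetilde S_k\ne S_k)\le2\delta+mx^{-1}e^{-x^2/2}$ for every $n$ and $k$.

### 2.2 Sharpness of the additional conditions

The next result is not used in the proof of Theorem 1. It shows that the added hypotheses are of the right size. We write $\Phi$ for the standard normal distribution function.

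**Theorem 2 (Failure below the corrected threshold).** *Fix $k\ge1$, $\delta\in(0,1)$, $c>0$, $\kappa\in[0,\frac13)$ and $0<\theta<(\frac13-\kappa)/c$. There are networks and noise levels with*
$$
\alpha_n\to0,\qquad\beta_n=0,\qquad i^*=k+2,\qquad\sigma_{i^*}\sim c\log n
$$
*that, for all large $n$, satisfy (ii) and satisfy (i) with margin $\kappa\log n$, but for which*
$$
\liminf_{n\to\infty}\mathbb P(\widetilde S_k\ne S_k)\ \ge\ \Phi\big(\theta-\sqrt{2L_k}\big).
$$
*The right side exceeds $2\delta$ when $\delta$ is small enough in terms of $k$ and $\theta$.*

**Remark 2 (Interpretation).** Taking $\kappa$ close to $\frac13$ shows that the constant in (a) cannot be lowered. For fixed $k$, condition (c) says that $\sigma_{i^*}/\log n\to\infty$. Taking $\kappa=0$ shows that no constant lower bound on this ratio suffices for all $\delta$.

## 3 Discussion and Conclusions

Top-$k$ recovery needs only upper bounds on the tails of single noisy degrees and their pairwise differences. Once Bernstein's inequality carries the factor $1/x$, union bounds reach the threshold of Shen and Kolaczyk, including the term $-\epsilon_1(m)$. The same inequality explains the correction. Its term $x^2/6$ is about $\frac13\log n$ at the relevant level, and a Gaussian approximation omits it.

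We have treated only the recovery theorem, and not the infeasibility or eigenvector results of that paper. For $k\to\infty$, we have not determined the weakest variance condition under which (i) and (ii) suffice without a margin.

## Appendix

Appendix A proves the two theorems. The proof of Theorem 1 uses a single auxiliary result, Lemma 3, which is stated and proved in Appendix B.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

Following Shen and Kolaczyk, we compare the top nodes with the boundary pair by pair, and with the bulk through a deterministic threshold. Since $1-\beta_n>\alpha_n$, the law of $\tilde d_i$ is stochastically increasing in $d_i$. We take $n$ large throughout.

Under (b) we have $\frac12\epsilon_2(n)\sigma_{i^*}\ge\frac13\log n$, so (a) holds with $C(n)/2$ in place of $C(n)$. It therefore suffices to treat (a) and (c). Decreasing $C(n)$ preserves the hypotheses, so we may also assume $C(n)=o(\log\log n)$.

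**Step 1: The boundary.** Suppose $i^*>k+1$, and fix any $i\le k<j\le n$. The entry $Y_{ij}$ cancels in
$$
\tilde d_j-\tilde d_i=\sum_{l\ne i,j}Y_{jl}+\sum_{l\ne i,j}(1-Y_{il})-(n-2).
$$
This is a shifted sum of independent Bernoulli variables, with mean $\mu_j-\mu_i$ and variance at most $\sigma_i^2+\sigma_j^2$.

Raise $d_{k+1}-d_j$ of the success probabilities in the first sum from $\alpha_n$ to $1-\beta_n$. This is possible because at least $n-2-d_j$ of them equal $\alpha_n$, and (ii) forces $d_{k+1}\le n-2$. The resulting variable is stochastically larger. Its mean is $\mu_{k+1}-\mu_i\le-\gamma(d_k-d_{k+1})$, and its variance is at most $\sigma_i^2+\sigma_{k+1}^2\le\bar\sigma^2$. By (ii) and inequality (3) of Lemma 3,
$$
\mathbb P(\tilde d_j\ge\tilde d_i)\le e^{-L_{\rm bdry}}=\frac{\delta}{k(i^*-k)}.
$$

Thus, for any set of at most $i^*-k$ nodes outside $S_k$, the probability that one of them ties or beats a top node is at most $\delta$. This handles the boundary nodes $k<j<i^*$. If $m\le i^*-k$, it also handles the bulk, and the theorem follows. We may therefore assume $m>i^*-k$, which is automatic when $i^*=k+1$. Then $m>(n-k)/2$, so $\log m\sim\log n$.

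**Step 2: The bulk stays below a threshold.** Put
$$
x=\sqrt{2\log m}-\epsilon_1(m)+\epsilon_2(n),\qquad T=\mu_{i^*}+x\sigma_{i^*}+\tfrac13\log n .
$$
Squaring gives
$$
x^2=2\log m-\log\log m+(2\sqrt2+o(1))\,C(n).
$$
In particular, $\frac16x^2+\frac32\le\frac13\log n$. Stochastic monotonicity and inequality (4) of Lemma 3 now give
$$
\mathbb P\Big(\max_{j\ge i^*}\tilde d_j\ge T\Big)\le m\,\mathbb P(\tilde d_{i^*}\ge T)\le\frac mx e^{-x^2/2}
=\frac{\sqrt{\log m}}{x}\,e^{-(\sqrt2+o(1))C(n)}=o(1).
$$

**Step 3: The top nodes stay above it.** Put $y=\sqrt{2L_k}$. Under (a) we have $\mu_k-T\ge y\sigma_k+y^2/3$. The lower-tail form of (3) gives
$$
\mathbb P\Big(\min_{i\le k}\tilde d_i\le T\Big)\le k\,\mathbb P(\tilde d_k\le T)\le ke^{-y^2/2}=\delta .
$$
Outside the three exceptional events, every top node strictly beats every other node. Their probabilities sum to at most $2\delta+o(1)$, and the first event is absent when $i^*=k+1$. This proves cases (a) and (b).

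**Step 4: The extension to case (c).** Only Step 3 changes. Set $w=\mu_k-\mu_{i^*}-x\sigma_{i^*}$, so that (i) reads $w\ge y\sigma_k+y^2/3$. Condition (c) says that $y\log n=o(\sigma_{i^*})$. Since $y\ge\sqrt{2\log(1/\delta)}$, it implies $x+y=o(\sigma_{i^*})$.

We claim that $w\ge y\sigma_{i^*}/2$. This is clear if $\sigma_k\ge\sigma_{i^*}/2$. Otherwise (1) gives $\mu_k-\mu_{i^*}\ge\sigma_{i^*}^2-\sigma_k^2\ge\frac34\sigma_{i^*}^2$, so $w\ge(\frac34\sigma_{i^*}-x)\sigma_{i^*}\ge y\sigma_{i^*}/2$.

Hence $\eta=(\log n)/(3w)$ satisfies $\eta y^2\to0$ and $\eta\to0$. Since $\mu_k-T=(1-\eta)w$, we may apply (3) at level $(1-\eta)y$ to get
$$
k\,\mathbb P(\tilde d_k\le T)\le ke^{-(1-\eta)^2y^2/2}\le\delta e^{\eta y^2}=\delta+o(1).\qquad\square
$$

### A.2 Proof of Theorem 2

**Step 1: The network.** Put
$$
s=c\log n,\qquad a=\sqrt{2\log n},\qquad y=\sqrt{2L_k},\qquad b=y+\frac1{3c}-\theta,
$$
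so that $b>y+\kappa/c$. Take $\alpha_n=s^2/n$ and $\beta_n=0$. Let the network consist of $k$ disjoint stars, each with $D=\lceil s(a+b)\rceil$ leaves, together with isolated nodes. Then $d_k=D$, $d_{k+1}=d_{k+2}=1$, and $\sigma_i=s(1+O(s^2/n))$ uniformly in $i$.

The left sides of (i) and (ii) both equal $s(a+b+o(1))$. The right side of (ii) is $O(s)$. The right side of (i), plus $\kappa\log n$, is $s(a+y+\kappa/c+o(1))$. Both conditions therefore hold as claimed.

**Step 2: An isolated node acquires a large degree.** Fix $r<1/(3c)$, and write
$$
h=\lceil s^2+s(a+r)\rceil=s^2+sz,\qquad z=a+r+O(1/s).
$$
Choose a set $U$ of $\lfloor n/s^2\rfloor$ isolated nodes, and put $N=n-|U|$. The numbers of observed edges from the nodes of $U$ to the complement of $U$ are independent $\mathrm{Bin}(N,\alpha_n)$ variables. Let $\pi_n$ be the probability that a given one equals $h$. Since $h\sim s^2$ and $N-h\ge n(1-2/s^2)$ for large $n$,
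$$
\pi_n\ \ge\ \frac{((N-h)\alpha_n)^h}{h!}(1-\alpha_n)^n\ \ge\ (e^{-2}-o(1))\,\frac{e^{-s^2}s^{2h}}{h!}.
$$
Apply Stirling's formula and the expansion $(1+u)\log(1+u)-u=\frac12u^2-\frac16u^3+O(u^4)$ at $u=z/s$. As $z^4/s^2=O(1)$, we obtain
$$
\log\pi_n\ \ge\ -\frac{z^2}2+\frac{z^3}{6s}-O(\log\log n)
=-\log n+\Big(\frac1{3c}-r\Big)a-O(\log\log n).
$$
Thus $|U|\pi_n\to\infty$. With probability $1-o(1)$, some node of $U$ has noisy degree at least $h$.

**Step 3: A hub is overtaken.** The variable $\tilde d_1-D$ is binomial, with mean and variance $s^2+o(1)$. The central limit theorem gives $\mathbb P(\tilde d_1<h)\to\Phi(r-b)$. Combining this with Step 2 and letting $r\uparrow1/(3c)$ yields
$$
\liminf_{n\to\infty}\mathbb P(\widetilde S_k\ne S_k)\ge\Phi(\theta-y).\tag{2}
$$
Finally, $\delta=ke^{-y^2/2}$. As $\delta\to0$, the ratio of the right side of (2) to $\delta$ is asymptotic to $e^{\theta y-\theta^2/2}/(ky\sqrt{2\pi})$, which tends to infinity. $\square$

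## B Technical Lemma and Concentration Bounds

Inequality (3) below is a standard form of Bernstein's inequality (Bennett, 1962; Boucheron et al., 2013). Inequality (4) gains the factor $1/x$ at the cost of a shift by $\frac32$, with no restriction on the variance.

**Lemma 3 (Tail bounds for Bernoulli sums).** *Let $S=\sum_lX_l$ be a finite sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2$. For $x>0$, put $t=x\sigma+x^2/6$. Then*
$$
\mathbb P(S-\mu\ge t)\le e^{-x^2/2},\tag{3}
$$
$$
\mathbb P\big(S-\mu\ge t+\tfrac32\big)\le x^{-1}e^{-x^2/2}.\tag{4}
$$
*The same bounds hold for $\mu-S$.*

*Proof.* The last assertion follows by replacing each $X_l$ with $1-X_l$. The case $\sigma=0$ is trivial, so assume $\sigma>0$. Write $p_l=\mathbb EX_l$ and $q_l=1-p_l$, and set
$$
u=x/\sigma,\qquad\lambda=\log(1+u),\qquad M=\mathbb E\,e^{\lambda(S-\mu-t)}.
$$

**Step 1: The exponential moment.** Since $|X_l-p_l|\le1$, every moment of $X_l-p_l$ of order at least two is at most $p_lq_l$. Expanding the exponential gives
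$$
\mathbb Ee^{\lambda(X_l-p_l)}\le1+p_lq_l(e^\lambda-1-\lambda)\le e^{p_lq_l(u-\lambda)}.
$$
As $t=\sigma^2(u+u^2/6)$, it follows that
$$
\log M\le\sigma^2\Big[u-\big(1+u+\tfrac16u^2\big)\log(1+u)\Big]\le-\tfrac12\sigma^2u^2=-\tfrac12x^2 .
$$
The second inequality holds because the function
$$
\log(1+u)-\frac{u+u^2/2}{1+u+u^2/6}
$$
vanishes at $0$ and has derivative $u^4/\big((1+u)(6+6u+u^2)^2\big)\ge0$. Markov's inequality now gives (3).

**Step 2: Atoms under the tilted law.** Let $\mathbb Q$ have density $e^{\lambda(S-\mu-t)}/M$ with respect to $\mathbb P$. Under $\mathbb Q$, the $X_l$ are still independent Bernoulli variables, with variances
$$
v_l=\frac{p_lq_le^\lambda}{(q_l+p_le^\lambda)^2}\ge e^{-\lambda}p_lq_l .
$$
Thus $v=\sum_lv_l\ge e^{-\lambda}\sigma^2$.

Fix an integer $h$, and let $F=\operatorname{sgn}(S-h)$, with $\operatorname{sgn}0=0$. Switching $X_l$ from $0$ to $1$ raises $F$ by one if $S-X_l\in\{h-1,h\}$, and otherwise leaves it unchanged. Therefore
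$$
\operatorname{Cov}_{\mathbb Q}(X_l,F)=v_l\,\mathbb Q\big(S-X_l\in\{h-1,h\}\big)\ge v_l\,\mathbb Q(S=h).
$$
Sum over $l$. By the Cauchy–Schwarz inequality and $|F|\le1$, we get $v\,\mathbb Q(S=h)\le\operatorname{Cov}_{\mathbb Q}(S,F)\le\sqrt v$. Hence
$$
\mathbb Q(S=h)\le v^{-1/2}\le e^{\lambda/2}/\sigma .
$$

**Step 3: A geometric sum.** Return to $\mathbb P$ and sum over the integers $h\ge\mu+t+\frac32$:
$$
\mathbb P\big(S-\mu\ge t+\tfrac32\big)
=M\sum_he^{-\lambda(h-\mu-t)}\,\mathbb Q(S=h)
\le M\cdot\frac{e^{-3\lambda/2}}{1-e^{-\lambda}}\cdot\frac{e^{\lambda/2}}\sigma
=\frac{M}{\sigma(e^\lambda-1)}=\frac Mx .
$$
Together with Step 1, this proves (4). $\square$
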